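# The price of Nguyen's identity: Rigidity of species sampling and a sharp trade-off between stability and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein over Wasserstein distance between two Dirichlet processes with the same concentration equals the Wasserstein distance between their base measures. Catalano and Lavenant extended this identity of Nguyen to species sampling processes. We prove the converse in dimension $d\ge2$: no other way of randomizing a probability around its mean satisfies the identity. The converse fails on the line, and it fails for the hierarchical integral probability metric (HIPM). We then allow the identity to be violated by a factor $1+\varepsilon$. For $d\ge3$, the smallest worst-case HIPM error of an unbiased approximation with $N$ atoms has exact order $N^{-1/2}(1+N\varepsilon^2)^{-1/d}$, uniformly in $N$ and $\varepsilon\in[0,1]$. For $d=2$ the same holds up to a logarithmic factor. Thus the Monte Carlo rate can be beaten if and only if $\varepsilon\gg N^{-1/2}$. The upper bound is attained by an explicit sampler with equal weights.

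## 1 Introduction

This paper is about rules that turn a probability $P$ into a random probability $\tilde P$ with mean $P$. In Bayesian nonparametrics such a rule is a family of priors indexed by the prior guess. In Monte Carlo methods it is an unbiased sampling or resampling scheme. Three properties are of interest.

1. *Stability.* Close inputs should give close laws, so that an error in $P$ is not amplified when the rule is one layer of a hierarchical model or one step of a particle filter.
2. *Few atoms.* The output should be supported on at most $N$ points.
3. *Accuracy.* The integrals $\tilde P(f)$ should be close to $P(f)$.

Stability is naturally measured by the Wasserstein over Wasserstein distance $\mathcal W_{\mathcal W}$. This distance is never smaller than the Wasserstein distance $\mathcal W$ between the means, so the best possible behaviour is
$$\mathcal W_{\mathcal W}\big(\mathcal L(\tilde P),\mathcal L(\tilde P')\big)=\mathcal W(P,P')\qquad\text{for all }P,P'. \tag{1}$$
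Nguyen (2016, Lemma 3.1) proved (1) for the Dirichlet process. Catalano and Lavenant (2024, Theorem 3.5) proved it for discrete species sampling processes, which include the empirical measure of an i.i.d. sample. We ask which other rules satisfy (1), and how much accuracy one gains by relaxing it.

Accuracy on its own is well understood. For Lipschitz integrands on $[0,1]^d$, the optimal error of a randomized $N$-point rule has order $N^{-1/2-1/d}$ (Bakhvalov, 1959). Li et al. (2022), improving on Gerber et al. (2019), showed that stratified resampling along a Hilbert curve attains this order for every input. That scheme is discontinuous in $P$, as we explain in Section 4. Continuous or differentiable resampling has been obtained by accepting a bias (Malik and Pitt, 2011; Corenflos et al., 2021; Cumlin and Chatterjee, 2026), and Li et al. (2026) study a trade-off between bias and variance. For the $k$-server problem, Bansal et al. (2015) round fractional configurations on hierarchically separated trees with a constant loss in transport cost. Embedding the cube in such a tree loses a further factor of the order of its depth. We know of no earlier lower bound on the accuracy of stable unbiased rules. Nor do we know of an unbiased equal-weight scheme with optimal accuracy and a Lipschitz constant bounded in $N$.

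Our contributions are: i) a proof that (1) characterizes species sampling in dimension at least two, together with all solutions of (1) on an interval (Section 3); ii) a proof that the HIPM has no such rigidity, a qualitative difference between the two distances of the kind that Catalano and Lavenant (2024) leave open (Section 3); iii) the sharp trade-off between stability and accuracy (Section 4); iv) a sampler that attains it (Section 5); v) an approximation of the Dirichlet process with error $o(N^{-1/2})$ uniformly in the concentration parameter (Section 6).

## 2 Background and main definition

Let $(\mathbb X,d_{\mathbb X})$ be a compact metric space. Cubes carry the Euclidean distance. We write $\mathcal W$ for the Wasserstein distance of order 1, and $\mathcal W_{\mathcal W}$ for the Wasserstein distance of order 1 on $\mathcal P(\mathcal P(\mathbb X))$ with ground metric $\mathcal W$. We use Kantorovich duality and the joint convexity of both distances (Villani, 2008) without further mention.

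For $\beta\in(0,1]$, let $\mathcal F_\beta$ be the class of functions with $|f(x)-f(y)|\le d_{\mathbb X}(x,y)^\beta$. The HIPM of Catalano and Lavenant (2024) for this class is
$$d_\beta(\mathbb Q_1,\mathbb Q_2)=\sup_{f\in\mathcal F_\beta}\mathcal W\big(\mathcal L(\tilde P_1(f)),\mathcal L(\tilde P_2(f))\big),\qquad \tilde P_i\sim\mathbb Q_i .$$
The case $\beta=1$ is their Lipschitz HIPM $d_{\rm Lip}$. They show in their Section 3 that $d_{\rm Lip}$ is a distance and that
$$\mathcal W(\mathbb E\tilde P_1,\mathbb E\tilde P_2)\le d_{\rm Lip}(\mathbb Q_1,\mathbb Q_2)\le\mathcal W_{\mathcal W}(\mathbb Q_1,\mathbb Q_2). \tag{2}$$

**Definition 2.1.** A *centred kernel* is a map $\mathbb K:\mathcal P(\mathbb X)\to\mathcal P(\mathcal P(\mathbb X))$ such that $\mathbb E\tilde P=P$ whenever $\tilde P\sim\mathbb K(P)$. It is *$\varepsilon$-stable* if
$$\mathcal W_{\mathcal W}(\mathbb K(P),\mathbb K(P'))\le(1+\varepsilon)\,\mathcal W(P,P')\qquad\text{for all }P,P'.$$
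It is *$N$-atomic* if, for every $P$, the support of $\tilde P$ has almost surely at most $N$ points.

By (2), a centred kernel is $0$-stable exactly when it satisfies (1). The basic example is the following (Pitman, 1996). Let $\nabla$ be the set of nonincreasing nonnegative sequences with sum at most 1.

**Definition 2.2.** Let $J$ be a random element of $\nabla$. The *species sampling kernel* $\mathbb S_J$ sends $P$ to the law of
$$\sum_{i\ge1}J_i\delta_{X_i}+\Big(1-\sum_{i\ge1}J_i\Big)P,$$
where the $X_i$ are i.i.d. from $P$ and independent of $J$. The law of $J$ does not depend on $P$.

## 3 Kernels that satisfy the identity

Let $\mathbb X^{(k)}$ be the set of $k$-tuples of distinct points, and fix a probability vector $p=(p_1,\dots,p_k)$. For $x\in\mathbb X^{(k)}$, a centred kernel sends $\sum_ip_i\delta_{x_i}$ to the law of $\sum_iw_i(x)\delta_{x_i}$, where $w(x)$ is a random probability vector with mean $p$.

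When the atoms move slightly, carrying their weights along already costs $\mathcal W(P,P')$ on average. Only the excess $\varepsilon$ is available to change the weights.

**Lemma 3.1.** Let $\mathbb K$ be centred and $\varepsilon$-stable. Let $x,y\in\mathbb X^{(k)}$ satisfy $\max_id_{\mathbb X}(x_i,y_i)\le\frac16\min_{i\ne j}d_{\mathbb X}(x_i,x_j)$. Then $w(x)$ and $w(y)$ can be coupled so that
$$\mathbb E\,\mathcal W\Big(\sum_iw_i(x)\delta_{x_i},\sum_iw_i(y)\delta_{x_i}\Big)\le2\varepsilon\sum_ip_i\,d_{\mathbb X}(x_i,y_i).$$

For $\varepsilon=0$ the law of the weights is therefore locally constant. The consequences depend on whether atoms can be moved around each other.

**Theorem 3.2.** Suppose that $\mathbb X$ has at least two points and that $\mathbb X^{(k)}$ is connected for every $k\ge1$, as is the case for $[0,1]^d$ with $d\ge2$. A centred kernel satisfies (1) if and only if it is a species sampling kernel.

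The classical representation theorems of Kallenberg (1973) and Kingman (1978) derive this form from exchangeability, and the last step of our proof borrows their compactness argument. Here no symmetry is assumed: it is forced by the metric.

**Corollary 3.3.** Let $\mathbb X$ be as in Theorem 3.2, and let $\mathbb K$ be a centred kernel satisfying (1).

(a) If $\mathbb K(P)$ is concentrated on atomless measures for one $P$, then $\mathbb K(P')=\delta_{P'}$ for all $P'$.

(b) If $\mathbb K$ is $N$-atomic, there is $\rho\ge1/N$ such that ${\rm Var}(\tilde P(f))=\rho\,{\rm Var}_P(f)$ for all $P$ and all bounded measurable $f$. Moreover, $\rho=1/N$ only for the empirical measure of $N$ i.i.d. points.

In particular, no nondegenerate prior on densities can be part of a family satisfying (1) in dimension two or more. On an interval there are many more solutions. Write $F_P$ for the distribution function of $P$ and $F_P^{-1}(u)=\inf\{x\in[0,1]:F_P(x)\ge u\}$.

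**Theorem 3.4.** A centred kernel on $[0,1]$ satisfies (1) if and only if there is a random probability $\Xi$ on $[0,1]$, with uniform mean, such that $\mathbb K(P)=\mathcal L((F_P^{-1})_\#\Xi)$ for all $P$.

This class contains Pólya trees centred through quantile partitions. It also contains stratified sampling of the quantiles, whose variance is at most $1/(4N^2)$ for 1-Lipschitz integrands (Li et al., 2022, Theorem 2).

By (2), species sampling kernels are also isometries for $d_{\rm Lip}$. For this distance they are not the only ones.

**Proposition 3.5.** Let $\phi:\mathbb X\to\mathbb R$ have Lipschitz constant at most $1/(2\,{\rm diam}\,\mathbb X)$. Set ${\rm d}P^\pm=\big(1\pm(\phi-P(\phi))\big)\,{\rm d}P$ and $\mathbb K(P)=\frac12(\delta_{P^+}+\delta_{P^-})$. Then $\mathbb K$ is centred and
$$d_{\rm Lip}(\mathbb K(P),\mathbb K(P'))=\mathcal W(P,P')\qquad\text{for all }P,P'.$$

On $[0,1]^d$, with $d\ge2$ and $\phi$ nonconstant, this kernel violates (1) by Corollary 3.3(a).

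## 4 Stability versus accuracy

From now on $\mathbb X=[0,1]^d$. We measure the error of a kernel at $P$ by
$$d_\beta(\mathbb K(P),\delta_P)=\sup_{f\in\mathcal F_\beta}\mathbb E|\tilde P(f)-P(f)|.$$
The HIPM is needed here. For $d\ge3$, the worst-case value of $\mathcal W_{\mathcal W}(\mathbb K(P),\delta_P)$ has order at least $N^{-1/d}$ for every $N$-atomic kernel, and i.i.d. sampling attains that order (Fournier and Guillin, 2015). So $\mathcal W_{\mathcal W}$ cannot distinguish the rate of a good sampler from that of plain Monte Carlo.

Define
$$e_\beta(N,\varepsilon)=\inf_{\mathbb K}\ \sup_{P\in\mathcal P(\mathbb X)}d_\beta(\mathbb K(P),\delta_P),$$
where the infimum is over all centred, $\varepsilon$-stable, $N$-atomic kernels. The weights may be unequal, random and dependent on the locations. Our main result is the following.

**Theorem 4.1.** Let $d\ge2$ and $\beta\in(0,1]$, with $(d,\beta)\ne(2,1)$. There are constants $c,C>0$, depending only on $d$ and $\beta$, such that for all $N\ge1$ and $\varepsilon\in[0,1]$,
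$$c\,N^{-1/2}(1+N\varepsilon^2)^{-\beta/d}\ \le\ e_\beta(N,\varepsilon)\ \le\ C\,N^{-1/2}(1+N\varepsilon^2)^{-\beta/d}.$$
For $(d,\beta)=(2,1)$ the same holds with the upper bound multiplied by $\log^{3/2}(2+N\varepsilon^2)$. The upper bounds are attained by samples of $N$ equally weighted points.

In every dimension $d\ge2$, it follows that $e_\beta(N,\varepsilon_N)=o(N^{-1/2})$ if and only if $\sqrt N\varepsilon_N\to\infty$. Outside the case $(2,1)$, every fixed $\varepsilon>0$ allows the rate $N^{-1/2-\beta/d}$, which is optimal even without a stability constraint.

Sorting along a curve cannot give the upper bound. Take $N\ge2$ and three atoms with masses $\frac1{2N},\frac1{2N},1-\frac1N$. Stratified resampling never selects both light atoms when they come first in the order. It selects both with probability $1/4$ when the heavy atom lies between them. The law of the weights is thus a nonconstant function with finitely many values on the connected set $\mathbb X^{(3)}$, so it is discontinuous.

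The lower bound rests on the fact that a stable kernel almost commutes with push-forwards. Let $G_n=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. For a finitely supported signed measure $\xi$, let $\|\xi\|_r$ be the $\ell^r$ norm of its weights.

**Lemma 4.2.** Let $d\ge2$ and let $\mathbb K$ be centred and $\varepsilon$-stable. For every $P\in\mathcal P(G_n)$ and every map $\pi:G_n\to G_n$, there is a coupling of $\tilde P\sim\mathbb K(P)$ and $\tilde P'\sim\mathbb K(\pi_\#P)$ such that
$$\mathbb E\|\pi_\#\tilde P-\tilde P'\|_1\le12\sqrt d\,\varepsilon\Big(2+n\max_x|\pi(x)-x|\Big).$$

On a grid with at least $2N$ sites, half of the sites must be empty, so the weights fluctuate. We carry these fluctuations to coarser and coarser grids by random maps. Lemma 4.2 shows that the kernel cannot cancel them until only about $N\varepsilon^2$ sites remain.

## 5 An optimal sampler

Our construction is a multiscale form of residual resampling (Liu and Chen, 1998). It allocates points down a tree, as in Crisan and Lyons (2002), and uses a randomly shifted dyadic grid, as in Arora (1998). The additional ingredient is a *margin*: each cell withholds some of the points that it could pass to a child. The samples of parent and child then overlap, and their fluctuations hide an exchange of mass between them.

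Fix a depth $L\ge0$ and positive integers $M_1,\dots,M_L$. Write $P_c=P(\cdot\mid c)$.

**Algorithm 1** (input: $P$ and $N$).

1. Draw $U$ uniformly in $[0,1)^d$. The only cell of level 0 is $\mathbb X$. The cells of level $j=1,\dots,L$ are the nonempty sets $\mathbb X\cap\big(U+2^{-j}(z+[0,1)^d)\big)$, $z\in\mathbb Z^d$. They form a tree, and $c^*$ denotes the parent of $c$.
2. Draw $T_j$ uniformly in $[M_j,2M_j]$ for $j=1,\dots,L$, independently of each other and of $U$.
3. Set $k_{\mathbb X}=N$. Give each cell $c$ of level $j\ge1$ the quota
$$k_c=\big\lfloor\big(k_{c^*}P(c\mid c^*)-T_j\big)_+\big\rfloor .$$
4. Set $\mu_c=k_cP_c-\sum_{b:\,b^*=c}k_bP_b$. This is a nonnegative measure on $c$ with integer mass $n_c$.
5. Independently for each cell, draw $n_c$ i.i.d. points from $\mu_c/n_c$. Return the empirical measure $\tilde P$ of all the points.

Any term multiplied by a zero quota is read as zero, so null cells cause no ambiguity. By telescoping, $\sum_c\mu_c=NP$. The algorithm therefore returns exactly $N$ points, and $\mathbb E[\tilde P\mid U,T]=P$.

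**Theorem 5.1.** The kernel defined by Algorithm 1 is $\varepsilon$-stable with
$$\varepsilon=56\,d\sum_{j=1}^LM_j^{-1/2}.$$
It satisfies ${\rm Var}(\tilde P(f))\le{\rm Var}_P(f)/N$ for every bounded measurable $f$. For $f\in\mathcal F_\beta$ it satisfies
$${\rm Var}(\tilde P(f))\le C_d\Big(\frac{4^{-\beta L}}N+\frac1{N^2}\sum_{j=1}^LM_j2^{(d-2\beta)j}\Big). \tag{3}$$

When $d>2\beta$, coarse levels contribute little to (3). The margins can then grow geometrically towards the root, which makes the stability constant independent of the depth.

## 6 Application: Stable approximations of the Dirichlet process

For large concentration $\alpha$, Catalano and Lavenant (2024) recommend the Dirichlet multinomial process as one approximation of ${\rm DP}(\alpha,P)$. It is a species sampling process, so it is $0$-stable. Since $d_{\rm Lip}({\rm DP}(\alpha,P),\delta_P)\le\sqrt{d/(\alpha+1)}$, every centred, $\varepsilon$-stable, $N$-atomic kernel satisfies
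$$\sup_Pd_{\rm Lip}\big(\mathbb K(P),{\rm DP}(\alpha,P)\big)\ge e_1(N,\varepsilon)-\sqrt{d/(\alpha+1)}. \tag{4}$$
For $d\ge2$, no such kernel that preserves (1) can therefore beat $N^{-1/2}$ uniformly in $\alpha$. Any fixed relaxation of (1) is enough to do so.

**Proposition 6.1.** Let $d\ge2$ and $\varepsilon\in[0,1]$. Let $X_1,\dots,X_N$ be the points of Algorithm 1, tuned as in the proof of Theorem 4.1 for $\beta=1/2$. Let $(D_1,\dots,D_N)$ be an independent ${\rm Dirichlet}(\alpha/N,\dots,\alpha/N)$ vector. The kernel $\mathbb K_\alpha(P)=\mathcal L(\sum_iD_i\delta_{X_i})$ is centred, $\varepsilon$-stable and $N$-atomic, and
$$\sup_{\alpha>0}\ \sup_P\ d_{\rm Lip}\big(\mathbb K_\alpha(P),{\rm DP}(\alpha,P)\big)\le C_d\,N^{-1/2}(1+N\varepsilon^2)^{-1/(2d)}.$$

## Limitations

We do not know whether a logarithmic factor is needed in Theorem 4.1 when $(d,\beta)=(2,1)$. The exponent in Proposition 6.1 does not match the one in (4). Stability is measured only with transport costs of order 1. It guarantees a good coupling for each pair of inputs, but not one random seed that works for all inputs at once. The constants are not optimized, and we make no claim about performance for moderate $N$.

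## Appendix A Proofs

### Proof of Lemma 3.1

Put $r=\min_{i\ne j}d_{\mathbb X}(x_i,x_j)$ and $\ell_i=d_{\mathbb X}(x_i,y_i)\le r/6$. Given probability vectors $w,w'$, choose a 1-Lipschitz $g$ with
$$\sum_i(w_i-w_i')g(x_i)=\mathcal W\Big(\sum_iw_i\delta_{x_i},\sum_iw_i'\delta_{x_i}\Big).$$
Define $f(x_i)=g(x_i)/2$ and $f(y_i)=g(x_i)/2-\ell_i$. If $i\ne j$, $z\in\{x_i,y_i\}$ and $z'\in\{x_j,y_j\}$, then
$$|f(z)-f(z')|\le\tfrac12d_{\mathbb X}(x_i,x_j)+\tfrac r6\le d_{\mathbb X}(x_i,x_j)-\tfrac r3\le d_{\mathbb X}(z,z').$$
So $f$ is 1-Lipschitz on these points, and duality gives
$$\mathcal W\Big(\sum_iw_i\delta_{x_i},\sum_iw_i'\delta_{y_i}\Big)\ge\frac12\mathcal W\Big(\sum_iw_i\delta_{x_i},\sum_iw_i'\delta_{x_i}\Big)+\sum_iw_i'\ell_i .$$
Take $(w,w')=(w(x),w(y))$, coupled optimally for $\mathcal W_{\mathcal W}$. By stability, the left side has mean at most $(1+\varepsilon)\sum_ip_i\ell_i$. The last sum has mean $\sum_ip_i\ell_i$. Subtracting proves the claim. ∎

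### Proof of Theorem 3.2

*Step 1: sufficiency.* We use the coupling of Catalano and Lavenant (2024). Take the same $J$ for both measures, and draw the pairs $(X_i,X_i')$ i.i.d. from an optimal coupling of $P$ and $P'$. By convexity,
$$\mathcal W(\tilde P,\tilde P')\le\sum_iJ_i\,d_{\mathbb X}(X_i,X_i')+\Big(1-\sum_iJ_i\Big)\mathcal W(P,P').$$
The right side has mean $\mathcal W(P,P')$.

*Step 2: the weights do not depend on the locations.* Let $\mathbb K$ be $0$-stable and take $p=(1/k,\dots,1/k)$. By Lemma 3.1 the law of $w(x)$ is locally constant on $\mathbb X^{(k)}$, hence constant. Let $w^{(k)}$ have this law. Since $\mathbb X$ is connected and is not a point, it has no isolated points, so $\mathbb X^{(k)}$ is dense in $\mathbb X^k$. By continuity,
$$\mathbb K\Big(\frac1k\sum_i\delta_{x_i}\Big)=\mathcal L\Big(\sum_iw_i^{(k)}\delta_{x_i}\Big)\qquad\text{for all }x\in\mathbb X^k. \tag{5}$$

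*Step 3: passing to the limit.* Let $J^{(k)}\in\nabla$ be the decreasing rearrangement of $w^{(k)}$, padded with zeros. Let $\hat P_k$ be the empirical measure of $k$ i.i.d. points from $P$. Averaging (5) shows that $\mathbb S_{J^{(k)}}(P)$ is the mixture $\mathbb E[\mathbb K(\hat P_k)]$. Hence
$$\mathcal W_{\mathcal W}\big(\mathbb S_{J^{(k)}}(P),\mathbb K(P)\big)\le\mathbb E\,\mathcal W(\hat P_k,P)\to0 .$$
The set $\nabla$ is compact in $\ell^2$, because it is closed and its elements satisfy $J_i\le1/i$. Along a subsequence that does not depend on $P$, we may therefore realize $J^{(k)}\to J$ almost surely in $\ell^2$.

Under $\mathbb S_J(P)$,
$$\tilde P(f)-P(f)=\sum_iJ_i\big(f(X_i)-P(f)\big). \tag{6}$$
Using the same $X_i$ for $J$ and $J^{(k)}$, orthogonality of the summands gives
$$d_{\rm Lip}\big(\mathbb S_{J^{(k)}}(P),\mathbb S_J(P)\big)\le{\rm diam}(\mathbb X)\,\mathbb E\|J^{(k)}-J\|_2\to0 .$$
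By (2) and the triangle inequality, $d_{\rm Lip}(\mathbb S_J(P),\mathbb K(P))=0$ for every $P$. ∎

### Proof of Corollary 3.3

Write $\mathbb K=\mathbb S_J$. In case (a), $J=0$ almost surely. For (b), equation (6) gives the variance formula with $\rho=\mathbb E\sum_iJ_i^2$. A compact metric space without isolated points carries an atomless $P$. Applying $\mathbb K$ to it shows that $J_{N+1}=0$ and $\sum_iJ_i=1$ almost surely. By Cauchy–Schwarz, $\rho\ge1/N$, with equality only if $J_1=\dots=J_N=1/N$. ∎

### Proof of Theorem 3.4

Let $G$ be the distribution function of $\Xi$, so that $\mathbb EG(u)=u$. The distribution function of $(F_P^{-1})_\#\Xi$ is $G\circ F_P$, so the kernel is centred. Since $G$ is nondecreasing,
$$\mathbb E\int_0^1|G(F_P(x))-G(F_{P'}(x))|\,{\rm d}x=\int_0^1|F_P(x)-F_{P'}(x)|\,{\rm d}x=\mathcal W(P,P').$$
This proves sufficiency.

Conversely, let $\mathbb K$ be $0$-stable. The strictly increasing $k$-tuples form a connected set. Step 2 above therefore gives (5) for all $x_1\le\dots\le x_k$. Let $\Xi\sim\mathbb K({\rm Unif})$ and $\Xi_k=\sum_iw_i^{(k)}\delta_{i/k}$. By continuity of $\mathbb K$, $\Xi_k\to\Xi$ in law.

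If $P$ has full support, then $q=F_P^{-1}$ is continuous and nondecreasing. By (5), $q_\#\Xi_k$ has law $\mathbb K(\frac1k\sum_i\delta_{q(i/k)})$. Letting $k\to\infty$ gives $q_\#\Xi\sim\mathbb K(P)$. Such $P$ are dense and both kernels are continuous, so they coincide. ∎

### Proof of Proposition 3.5

Since $|\phi-P(\phi)|\le1/2$, the measures $P^\pm$ are probabilities with average $P$. For a 1-Lipschitz $f$,
$$P^\pm(f)=P(f)\pm(P\otimes P)(\kappa),\qquad\kappa(x,y)=\tfrac12\big(f(x)-f(y)\big)\big(\phi(x)-\phi(y)\big).$$
The function $\kappa$ is $\frac12$-Lipschitz in each variable. Hence $a=P(f)-P'(f)$ and $b=(P\otimes P-P'\otimes P')(\kappa)$ both have absolute value at most $\mathcal W(P,P')$. Coupling equal signs costs
$$\tfrac12(|a+b|+|a-b|)=\max(|a|,|b|)\le\mathcal W(P,P').$$
The reverse inequality is (2). ∎

### Proof of Lemma 4.2

*Step 1: separated configurations.* Put $p_x=P(\{x\})$. Call $z=(z_x)_{x\in G_n}\in\mathbb X^{G_n}$ *separated* if $|z_x-z_{x'}|\ge1/(3n)$ whenever $\pi(x)\ne\pi(x')$. For such $z$, let $\Lambda(z)$ be the law of the vector of class masses
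$$\Big(\tilde Q\big(\{z_x:\pi(x)=b\}\big)\Big)_{b\in G_n},\qquad\tilde Q\sim\mathbb K\Big(\sum_xp_x\delta_{z_x}\Big).$$
The map $\Lambda$ is continuous, because locally in $z$ the class masses are integrals of fixed continuous functions.

Any function that is constant on each class, with values $\pm1/(6n)$, is 1-Lipschitz. So for two probabilities on the same separated configuration, the class masses differ in $\ell^1$ by at most $6n$ times the Wasserstein distance.

Consider a piecewise linear path of separated configurations along which no atoms merge or split. Treat coinciding atoms as one, and apply Lemma 3.1 along a fine partition of the path. The laws $\Lambda$ at the two endpoints are then at Wasserstein distance, for the $\ell^1$ cost, at most
$$12\,n\varepsilon\sum_xp_x\,{\rm length}(z_x). \tag{7}$$
By continuity of $\Lambda$, this remains true if atoms merge at finitely many times.

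*Step 2: routing the atoms.* Let $v=\frac1{3n}(1,\dots,1)$ and start from $z_x=x$. First translate all atoms together by $2v$. Then move them one at a time along
$$x+2v\ \longrightarrow\ x+v\ \longrightarrow\ \pi(x)+v\ \longrightarrow\ \pi(x).$$
The first and last legs are segments. The middle leg changes one coordinate at a time. All positions stay in $\mathbb X$, and the resting atoms lie in $G_n\cup(G_n+2v)$.

Since $d\ge2$, at every moment of the middle leg some coordinate of the moving atom equals $1/(3n)$ modulo $1/n$. It is thus at distance at least $1/(3n)$ from every resting atom. On the other two legs, the only atoms that come closer than $1/(3n)$ are those already at $\pi(x)$, and they belong to the same class. So the path is separated.

The atom $x$ travels at most $\sqrt d\,(2/n+|\pi(x)-x|)$. At the start, $\Lambda$ is the law of $\pi_\#\tilde P$. At the end it is $\mathbb K(\pi_\#P)$. The claim follows from (7). ∎

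### Proof of Theorem 4.1: the lower bound

Let $\mathbb K$ be centred, $\varepsilon$-stable and $N$-atomic. Random merging almost preserves a sum of squares in expectation, a fact familiar from sketching (Charikar et al., 2002). Lemma 4.2 only controls first moments, so we need a truncated square. We use the cosine, as in proofs of the Kolmogorov–Rogozin inequality (Esseen, 1966).

*Step 1: a truncated square.* For $\lambda>0$ let
$$\psi_\lambda(a)=2\lambda^2\big(1-\cos(a/\lambda)\big)=4\lambda^2\sin^2\big(a/(2\lambda)\big).$$
The following properties are elementary.

- $\psi_\lambda(a)\le\min(a^2,4\lambda^2)$, and $\psi_\lambda(a)\ge a^2/2$ when $|a|\le\lambda$.
- $|\psi_\lambda(a+b)-\psi_\lambda(a)|\le2\lambda\sqrt{\psi_\lambda(b)}\le2\lambda|b|$.
- $\psi_{m\lambda}\ge\psi_\lambda$ for every integer $m\ge1$, since $|\sin mu|\le m|\sin u|$.

*Step 2: one random merging.* Place finitely many real numbers $a_i$ independently and uniformly into $q$ bins, and let $Z_b$ be the sum in bin $b$. Put $y=\sum_i\psi_\lambda(a_i)$ and $Y=\sum_b\psi_\lambda(Z_b)$. We claim that for every $v>0$,
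$$\mathbb E\min(Y,v)\ge\min(y,v)-v\Big(\frac1q+\frac v{4q\lambda^2}+\frac{5\lambda}{\sqrt v}\Big). \tag{8}$$

We may assume $\lambda^2\le v$, since otherwise the right side is negative. Let $y'=\min(y,v)$. Choose a set $I$ of indices with $y'\le\sum_{i\in I}\psi_\lambda(a_i)\le v+4\lambda^2$, and condition on the bins of all other indices. For each bin,
$$\big|\mathbb Ee^{{\rm i}Z_b/\lambda}\big|^2=\prod_{i\in I}\Big(1-\frac{1-1/q}{q\lambda^2}\,\psi_\lambda(a_i)\Big)\le\exp\Big(-\frac{(1-1/q)\,y'}{q\lambda^2}\Big).$$
Using $1-e^{-u}\ge u-u^2/2$, we obtain
$$\mathbb EY\ge2q\lambda^2\Big(1-\exp\Big(-\frac{(1-1/q)\,y'}{2q\lambda^2}\Big)\Big)\ge y'-\frac vq-\frac{v^2}{4q\lambda^2}.$$

Changing the bin of $i$ changes $Y$ by at most $c_i=4\lambda\sqrt{\psi_\lambda(a_i)}$. The bounded differences inequality ${\rm Var}\,Y\le\frac14\sum_{i\in I}c_i^2$ (Boucheron et al., 2013, Corollary 3.2) gives ${\rm Var}\,Y\le20\lambda^2v$. Now (8) follows from $\mathbb E\min(Y,v)\ge\min(\mathbb EY,v)-\sqrt{{\rm Var}\,Y}$, after removing the conditioning.

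*Step 3: scales and energies.* Let $A=256$ and let $n_0$ be a positive multiple of $A^2$, to be chosen later. Put $n_s=16^sn_0$ and $k_s=n_s^d$. Let $S\ge0$ be the first index with $k_S\ge2N$, and write $k=k_S$.

For $0\le s\le S$ set
$$D_s=A^24^s,\qquad q_s=D_s^d,\qquad v_s=\frac{q_s}{k\,k_s},\qquad\lambda_s=\frac{A\,2^s}{\sqrt{k\,k_s}}.$$
Let $\mathcal B_s$ be the partition of $[0,1)^d$ into half-open cubes of side $D_s/n_s$. Each block contains $q_s$ points of $G_{n_s}$ and has volume $kv_s$. The partition $\mathcal B_{s+1}$ refines $\mathcal B_s$.

For a finitely supported signed measure $\xi$ on $[0,1)^d$, define
$$\Psi_s(\xi)=k\sum_{B\in\mathcal B_s}\min\Big(\sum_{x\in B}\psi_{\lambda_s}(\xi(\{x\})),\ v_s\Big).$$
The ratio $\lambda_s/\lambda_{s+1}=4^d/2$ is an integer, and the caps $v_s$ are proportional to the volumes of the blocks. Step 1 therefore gives
$$\Psi_{s+1}(\xi)\le\Psi_s(\xi)\le\min(k\|\xi\|_2^2,1),\qquad|\Psi_s(\xi)-\Psi_s(\xi')|\le2k\lambda_s\|\xi-\xi'\|_1. \tag{9}$$
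Finally, let
$$m_s=\sup\big\{\mathbb E\,\Psi_s(\tilde P-P):\ P\in\mathcal P(G_{n_s}),\ \tilde P\sim\mathbb K(P)\big\}.$$

*Step 4: the finest scale.* Let $P$ be uniform on $G_{n_S}$. At least $k/2$ sites receive no mass from $\tilde P$. Since $\lambda_S\ge1/k$, each of them contributes $\psi_{\lambda_S}(-1/k)\ge1/(2k^2)$. The cap of a block with $q_S$ sites is $v_S=q_S/k^2$, so these lower bounds are not truncated. Hence $m_S\ge1/4$.

*Step 5: from one scale to the next.* Let $s<S$ and $P\in\mathcal P(G_{n_{s+1}})$. Let $\pi$ send each point of $G_{n_{s+1}}$, independently, to a uniform point of $G_{n_s}$ in the same block of $\mathcal B_s$. Since $d\ge2$,
$$\frac1{q_s}+\frac{v_s}{4q_s\lambda_s^2}+\frac{5\lambda_s}{\sqrt{v_s}}=\frac1{D_s^d}+\frac1{4A^24^s}+\frac{5A\,2^s}{D_s^{d/2}}\le\frac7{A\,2^s}.$$
Apply (8) in each block and use (9). For every signed measure $\xi$ on $G_{n_{s+1}}$ we get
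$$\mathbb E_\pi\Psi_s(\pi_\#\xi)\ge\Psi_{s+1}(\xi)-\frac7{A\,2^s}. \tag{10}$$

Every realization of $\pi$ satisfies $n_{s+1}|\pi(x)-x|\le16\sqrt d\,D_s$. The bound of Lemma 4.2 is thus at most $216\,d\,\varepsilon D_s$. Since $\pi_\#P\in\mathcal P(G_{n_s})$, the Lipschitz bound in (9) yields, for each fixed $\pi$,
$$m_s\ge\mathbb E\,\Psi_s\big(\pi_\#(\tilde P-P)\big)-432\,d\,\varepsilon\,k\lambda_sD_s.$$
Here $k\lambda_sD_s=A^38^s4^{-ds}\sqrt{k/k_0}\le A^32^{-s}\sqrt{k/k_0}$. Average over $\pi$, use (10), and take the supremum over $P$:
$$m_s\ge m_{s+1}-2^{-s}\Big(\frac7A+432\,dA^3\,\varepsilon\sqrt{k/k_0}\Big). \tag{11}$$

*Step 6: conclusion.* Let $n_0$ be the smallest positive multiple of $A^2$ with $n_0^d\ge C_1N\varepsilon^2$, where $C_1$ depends only on $d$. If $S\ge1$, then $k\le2\cdot16^dN$. We can thus fix $C_1$ so that $864\,dA^3\varepsilon\sqrt{k/k_0}\le1/16$. Summing (11) gives
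$$m_0\ge\frac14-\frac{14}{256}-\frac1{16}\ge\frac18 .$$
If $S=0$, this follows from Step 4 alone. In both cases $n_0^d\le C(1+N\varepsilon^2)$, and $k\le CN$ because $\varepsilon\le1$.

By (9), $\Psi_0(\xi)\le\sqrt k\,\|\xi\|_2$. So some $P\in\mathcal P(G_{n_0})$ has $\mathbb E\|\tilde P-P\|_2\ge1/(9\sqrt k)$. For any signs $(\sigma_x)$, the function $f_\sigma(x)=\sigma_xn_0^{-\beta}/2$ on $G_{n_0}$ extends to an element of $\mathcal F_\beta$. For independent uniform signs, Khintchine's inequality gives
$$\mathbb E_\sigma\mathbb E|\tilde P(f_\sigma)-P(f_\sigma)|\ge\frac{n_0^{-\beta}}{2\sqrt2}\,\mathbb E\|\tilde P-P\|_2\ge c\,N^{-1/2}(1+N\varepsilon^2)^{-\beta/d}.$$
Some choice of signs attains this bound. ∎

### Proof of Theorem 5.1

*Step 1: the variance.* Given $U$ and $T$, the points are independent and $\tilde P$ has mean $P$. Therefore
$${\rm Var}(\tilde P(f))=N^{-2}\,\mathbb E\sum_cn_c\,{\rm Var}_{\mu_c/n_c}(f). \tag{12}$$
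The sum is at most $\sum_c\mu_c\big((f-P(f))^2\big)=N\,{\rm Var}_P(f)$.

A cell of level $j-1$, with $j\le L$, keeps mass at most $T_j+1\le3M_j$ from each child. There are at most $2^{(j+1)d}$ cells of level $j$, each of diameter at most $\sqrt d\,2^{-j}$. The cells of level $L$ draw at most $N$ points in total. Hence
$$\sum_cn_c\,{\rm diam}(c)^{2\beta}\le C_d\Big(N4^{-\beta L}+\sum_{j=1}^LM_j2^{(d-2\beta)j}\Big). \tag{13}$$
Together with (12), this gives (3). The remaining steps prove stability.

*Step 2: overlapping samples.* For a measure $\mu$ of integer mass $n$, let $B(\mu)$ be the counting measure of $n$ i.i.d. points from $\mu/n$. Let $B^-(\mu)$ be that of $n-1$ such points. Summands below are always independent.

Let $\rho$ be a probability with $\mu\ge m\rho$, where $m\ge1$, and put $g={\rm d}\rho/{\rm d}\mu\le1/m$. The law of $B^-(\mu)+B(\rho)$ has density $\eta\mapsto\eta(g)$ with respect to the law of $B(\mu)$. This density has variance at most $\mu(g^2)\le1/m$. So, in total variation distance,
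$$d_{\rm TV}\big(B^-(\mu)+B(\rho),\,B(\mu)\big)\le\frac1{2\sqrt m}. \tag{14}$$
If $\nu$ also has integer mass and $\nu\ge m\rho$, comparison with $B^-(\mu)+B^-(\nu)+B(\rho)$ gives
$$d_{\rm TV}\big(B^-(\mu)+B(\nu),\,B(\mu)+B^-(\nu)\big)\le\frac1{\sqrt m}. \tag{15}$$

Let $h$ be a function of point configurations that is 1-Lipschitz in each point. For random configurations $\eta,\eta'$ of equal size,
$${\rm Lip}\big(z\mapsto\mathbb Eh(\eta+\delta_z)-\mathbb Eh(\eta'+\delta_z)\big)\le2\,d_{\rm TV}(\eta,\eta'), \tag{16}$$
because $|h(\eta+\delta_z)-h(\eta+\delta_{z'})|\le|z-z'|$.

Finally, if $\mu\ge m\rho$ and $\mu$ is carried by a set of diameter $\Delta$, then
$$\big|\mathbb Eh(B(\mu+\rho))-\mathbb Eh(B(\mu)+B(\rho))\big|\le\frac\Delta{\sqrt m}. \tag{17}$$
To see this, put $\sigma=(\mu+\rho)/(n+1)$, $\rho_t=(1-t)\rho+t\sigma$ and $\mu_t=(1-t)\mu+tn\sigma$. Then $\mu_t+\rho_t$ is constant, and $\mu_t\ge m\rho_t$ because $n\ge m$. The function $t\mapsto\mathbb Eh(B(\mu_t)+B(\rho_t))$ interpolates between the two terms of (17). Its derivative is
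$$\int\Big[\mathbb Eh\big(B(\mu_t)+\delta_z\big)-\mathbb Eh\big(B^-(\mu_t)+B(\rho_t)+\delta_z\big)\Big]\,(\sigma-\rho)({\rm d}z).$$
By (14) and (16) the bracket is $m^{-1/2}$-Lipschitz, which proves (17).

*Step 3: admissible quotas.* Fix the grid and set $M_{L+1}=\infty$. Call a vector $k=(k_c)$ of nonnegative integers *admissible* for $P$ if $k_{\mathbb X}=N$ and
$$k_c\le\big(k_{c^*}P(c\mid c^*)-M_j\big)_+$$
for every cell $c$ of level $j\ge1$. The quotas of Algorithm 1 are admissible. For any admissible $k$, define $\mu_c$ as in the algorithm. A cell $c$ of level $j$ then satisfies:

(i) $k_c\le NP(c)$;

(ii) $\mu_c\ge\min(k_c,M_{j+1})P_c$, and $\mu_c=k_cP_c$ if $k_c\le M_{j+1}$;

(iii) $\mu_{c^*}\ge M_jP_c$ if $j\ge1$ and $k_c\ge1$.

Property (i) follows by induction, and (ii) is immediate at level $L$. For the rest, write $\mu_c=\sum_{b^*=c}(k_cP(b\mid c)-k_b)P_b$ when $j<L$. Each coefficient is at least $\min(k_cP(b\mid c),M_{j+1})$, and it is at least $M_{j+1}$ when $k_b\ge1$.

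Let $H$ be 1-Lipschitz on $(\mathcal P(\mathbb X),\mathcal W)$. Then $h(\eta)=NH(\eta/N)$ is 1-Lipschitz in each of the $N$ points of $\eta$. Put
$$\Phi(P,k)=\mathbb Eh\Big(\sum_cB(\mu_c)\Big).$$
Fix $P^0,P^1$, and write $W=\mathcal W(P^0,P^1)$ and $\Sigma=\sum_{j=1}^LM_j^{-1/2}$. Let $P^t=(1-t)P^0+tP^1$ and $\dot P=P^1-P^0$. Let $k(t)$ be the quotas of Algorithm 1 for $P^t$, with the same $U$ and $T$ for all $t$. By duality it suffices to prove
$$\mathbb E_{U,T}\big|\Phi(P^1,k(1))-\Phi(P^0,k(0))\big|\le NW(1+56\,d\,\Sigma). \tag{18}$$

On an interval where $k_{c^*}(t)$ is constant and positive, (i) gives $P^t(c^*)\ge1/N$. There $P^t(c\mid c^*)$ is a ratio of affine functions, hence smooth and monotone. By induction on the level, $[0,1]$ splits into finitely many intervals, some possibly single points, on which $k(t)$ is constant. Each value remains admissible on the closure of its interval. We bound separately the change of $\Phi$ within these intervals and the changes between them.

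Let $(Y_0,Y_1)$ be an optimal coupling of $P^0$ and $P^1$, independent of $U$. Let $\theta_j$ be the conditional probability, given $U$, that $Y_0$ and $Y_1$ lie in different cells of level $j$. The random shift gives
$$\mathbb E\theta_j\le\sqrt d\,2^jW. \tag{19}$$

*Step 4: fixed quotas.* By (ii), $n_c\ge1$ exactly when $k_c\ge1$. For such cells let
$$u_c(z)=\mathbb Eh\Big(B^-(\mu_c)+\sum_{b\ne c}B(\mu_b)+\delta_z\Big),$$
which is 1-Lipschitz. Differentiate the product measures with $k$ fixed, and regroup the terms along the edges of the tree:
$$\frac{\rm d}{{\rm d}t}\Phi(P^t,k)=\sum_{c:\,k_c\ge1}\dot\mu_c(u_c)=N\dot P(u_{\mathbb X})+\sum_{c\ne\mathbb X:\ k_c\ge1}k_c\,\dot P^t_c(u_c-u_{c^*}). \tag{20}$$
Here $\dot P_c^t$ is the derivative of $P^t(\cdot\mid c)$. The first term on the right has absolute value at most $NW$.

For a cell $c$ of level $j\ge1$ with $k_c\ge1$, properties (ii) and (iii) let us apply (15) with $\rho=P_c^t$ and $m=\min(k_c,M_j,M_{j+1})$. By (16),
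$${\rm Lip}(u_c-u_{c^*})\le2\big(k_c^{-1/2}+M_j^{-1/2}+M_{j+1}^{-1/2}\big).$$
For a 1-Lipschitz function $g$, property (i) gives
$$k_c|\dot P_c^t(g)|\le N\Big|\int_c\big(g-P_c^t(g)\big)\,{\rm d}\dot P\Big|\le Nr_c,$$
where, with the grid held fixed,
$$r_c=\mathbb E\big[|Y_0-Y_1|\,\mathbf 1\{Y_0,Y_1\in c\}\big]+\sqrt d\,2^{-j}\,\mathbb P(\text{exactly one of }Y_0,Y_1\text{ lies in }c).$$
The numbers $r_c$ do not depend on $T$. Their sum over level $j$ is at most $W+2\sqrt d\,2^{-j}\theta_j$, which has mean at most $(1+2d)W$ by (19).

Given $U,T_1,\dots,T_{j-1}$, each positive value of $k_c(t)$ has probability at most $1/M_j$. The conditional mean of $k_c(t)^{-1/2}\mathbf 1\{k_c(t)\ge1\}$ is therefore at most
$$\frac1{M_j}\sum_{i=1}^{M_j}i^{-1/2}\le2M_j^{-1/2}.$$
Integrating (20) over $t$, the expected total change within the intervals is at most
$$NW\big(1+8(1+2d)\Sigma\big)\le NW(1+24\,d\,\Sigma). \tag{21}$$

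*Step 5: the cost of changing a quota.* Let $k$ and $k'$ be admissible for the same $P$. Suppose first that they differ only at one cell $c$ of level $j$, with $k_c'=k_c+1$. Put $\rho=P_c$. Let $\mu$ be the measure $\mu_c$ under $k$, and let $\nu$ be the measure $\mu_{c^*}$ under $k'$.

The change replaces $B(\mu)+B(\nu+\rho)$ by $B(\mu+\rho)+B(\nu)$. Compare both with $B(\mu)+B(\rho)+B(\nu)$. By (iii), $\nu\ge M_j\rho$. By (ii), either $\mu\ge M_{j+1}\rho$, or $\mu$ is a multiple of $\rho$, in which case $B(\mu+\rho)$ and $B(\mu)+B(\rho)$ have the same law. So (17) gives
$$|\Phi(P,k)-\Phi(P,k')|\le\gamma_j:=\sqrt d\,2^{1-j}\big(M_j^{-1/2}+M_{j+1}^{-1/2}\big).$$

In general, the bound on $k_c$ in the definition of admissibility is nondecreasing in $k_{c^*}$. Hence the coordinatewise minimum $k\wedge k'$ is admissible. It is reached from either vector by unit decrements through admissible vectors, if the deepest levels are treated first. Therefore
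$$|\Phi(P,k)-\Phi(P,k')|\le\sum_{j=1}^L\gamma_j\sum_{c\text{ of level }j}|k_c-k_c'|. \tag{22}$$

*Step 6: the number of changes.* Let $V_j$ be the expected sum, over cells of level $j$, of the total variation of $t\mapsto k_c(t)$. Clearly $V_0=0$.

For a cell of level $j\ge1$, put $g_c(t)=k_{c^*}(t)P^t(c\mid c^*)$. This function is piecewise monotone and does not depend on $T_j$. Since $T_j$ is uniform modulo 1,
$$\mathbb E\big[\lfloor(b-T_j)_+\rfloor-\lfloor(a-T_j)_+\rfloor\big]\le b-a\qquad\text{for }a\le b .$$
The total variation of $k_c$, averaged over $T_j$, is thus at most that of $g_c$.

The jumps of the $g_c$, summed over the children of $c^*$, equal the jumps of $k_{c^*}$ in absolute value. Between jumps, $g_c=0$ if $k_{c^*}=0$. Otherwise (i) gives
$$|g_c'(t)|\le N\big(|\dot P(c)|+P^t(c\mid c^*)\,|\dot P(c^*)|\big).$$
Summed over level $j$, this is at most $2N\sum_c|\dot P(c)|\le4N\theta_j$. By (19),
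$$V_j\le V_{j-1}+4\sqrt d\,2^jNW,\qquad\text{and so}\qquad V_j\le8\sqrt d\,2^jNW .$$
By (22), the changes of quota contribute at most $\sum_j\gamma_jV_j\le32\,d\,NW\Sigma$ in expectation. Adding (21) proves (18). ∎

### Proof of Theorem 4.1: the upper bound

Put $R=N\varepsilon^2$. If $R<2^d$, take $L=0$. This is i.i.d. sampling, which is $0$-stable and has error at most $CN^{-1/2}$. Otherwise take $L=\lfloor d^{-1}\log_2R\rfloor\ge1$.

Suppose that $2\beta<d$. Let $\gamma=(d-2\beta)/2$ and $M_j=\lceil C_0\,\varepsilon^{-2}2^{\gamma(L-j)}\rceil$. For $C_0=C_0(d,\beta)$ large enough, the geometric sum in Theorem 5.1 shows that the kernel is $\varepsilon$-stable. By (3),
$${\rm Var}(\tilde P(f))\le C\,\frac{4^{-\beta L}}N\Big(1+\frac{2^{dL}}R\Big)\le C'N^{-1}R^{-2\beta/d}.$$

If $(d,\beta)=(2,1)$, take $M_j=\lceil(112L/\varepsilon)^2\rceil$. The kernel is again $\varepsilon$-stable, and (3) gives ${\rm Var}(\tilde P(f))\le CL^3/(NR)$.

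In both cases we conclude from $\mathbb E|\tilde P(f)-P(f)|\le{\rm Var}(\tilde P(f))^{1/2}$. ∎

### Proof of Proposition 6.1

Let $\tilde P=\frac1N\sum_i\delta_{X_i}$ and $\tilde Q=\sum_iD_i\delta_{X_i}$. Given $\tilde P$, the measure $\tilde Q$ has law ${\rm DP}(\alpha,\tilde P)$. The kernel is therefore centred and $N$-atomic. It is $\varepsilon$-stable by convexity and by (1) for the Dirichlet process.

Let $f$ be 1-Lipschitz, so that its range is an interval $I$ of length at most $\sqrt d$. Let $\tilde Q_0\sim{\rm DP}(\alpha,P)$. The push-forward of a Dirichlet process is a Dirichlet process with the pushed-forward base measure. Convexity and (1) on $I$ thus give
$$\mathcal W\big(\mathcal L(\tilde Q(f)),\mathcal L(\tilde Q_0(f))\big)\le\mathbb E\,\mathcal W(f_\#\tilde P,f_\#P)\le d^{1/4}\Big(\int_I{\rm Var}\big(\tilde P(f\le t)\big)\,{\rm d}t\Big)^{1/2}.$$
The second inequality uses the formula for $\mathcal W$ in terms of distribution functions, and Cauchy–Schwarz.

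The indicator $\mathbf 1\{f\le t\}$ is constant on a cell $c$, except for $t$ in an interval of length at most ${\rm diam}(c)$. By (12), the last integral is at most $N^{-2}\,\mathbb E\sum_cn_c\,{\rm diam}(c)$. By (13) with $\beta=1/2$ and our choice of parameters, this is at most $C_dN^{-1}(1+N\varepsilon^2)^{-1/d}$. ∎
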